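# Phase Transitions in Overfitted Bayesian Integrated Factor Analysis of Multi-View Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated factor analysis splits the variation of multi-view data into a joint part and individual parts. The ranks are rarely known, and once the joint rank is overstated, an individual factor can pose as a joint one. We determine what Bayesian inference does in this unidentifiable situation. We study the Gaussian model of Li and Jung with linear covariate effects, fixed dimensions, true loadings that satisfy their identifiability conditions, and a continuous positive prior density with light tails in the covariate coefficients. When the covariates are few, or the views are large relative to the fitted ranks, we obtain the exact learning coefficient and its multiplicity. In both cases we give a necessary and sufficient condition for the posterior to recover the true split. With balanced views and few covariates it does so at the root-$n$ rate, without any constraint. It can become inconsistent when the views are unbalanced, or when the number of covariates reaches roughly the number of primary variables. For sufficiently large views, root-$n$ recovery extends to arbitrary partially joint structures.

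## 1 Introduction

Many studies measure several groups of variables, or views, on the same subjects. A basic question is how much variation the views share and how much is specific to each. Li and Jung (2017) address it with supervised integrated factor analysis (SIFA). Their model has joint and individual factors, as in Lock et al. (2013), and lets covariates drive both kinds.

Li and Jung prove that the decomposition is identifiable under rank conditions on the loadings, and that the identified representation has the smallest joint rank. They also show why conditions are needed: an individual loading vector padded with zeros is a valid joint loading vector. A model fitted with too many joint factors therefore contains wrong decompositions that have exactly the true likelihood. They leave rank estimation and partially joint structure as open directions.

The difficulty is acute in Bayesian analyses, which commonly use generous ranks. Anceschi et al. (2024) discuss it for multi-view factor models and design a prior to counter it. Chandra, Dunson and Xu (2023) study the analogous information switching in multi-study models. In a regular unidentified model, the posterior tends to the prior conditioned on the equivalence class (Gustafson, 2005). One might therefore expect an ordinary prior never to find the right decomposition.

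We show that this expectation is wrong, because the model is singular. Our results concern the Gaussian model with linear covariate effects, fixed dimensions, and the priors of Section 2.1. Let view $k$ have $p_k$ variables and true individual rank $r_k$. Let $p=\sum_kp_k$, let $q$ be the number of covariates, and let the fitted joint rank $H_0$ be too large.

* With few or no covariates, the posterior recovers the true decomposition **if and only if** $H_0+r_k\le p-p_k+1$ for every $k$. If all these inequalities are strict, the rate is $n^{-1/2}$.
* With large views, we obtain the exact criterion for every $q$. For two views, at least one individual factor and at least two spare joint factors, the posterior passes from root-$n$ consistency to inconsistency near $q=p$. Thus adding covariates, even irrelevant ones, can destroy the decomposition.
* In both cases we find the exact order of the marginal likelihood.
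* For sufficiently large views, one overfitted model recovers every partially joint component and its rank.

The closest precedent is the dichotomy of Rousseau and Mengersen (2011) for overfitted mixtures. There the outcome depends on a prior exponent. Here it depends only on dimensions and ranks. The link between marginal likelihoods and volumes of sublevel sets comes from singular learning theory (Watanabe, 2009). Aoyagi and Watanabe (2005) computed the learning coefficient of reduced rank regression, and integrals of their type appear in our calculation. For single-view factor analysis, Drton et al. (2025) give a general upper bound and exact values in special cases. We know of no earlier exact coefficient for a joint and individual factor model, and of no earlier criterion for its overfitted posterior. Other approaches to the ranks include penalization (Gaynanova and Li, 2019) and testing (Kim and Jung, 2026).

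Section 2 presents the model and the results, Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the supplementary material.

## 2 Overfitted Integrated Factor Analysis

### 2.1 Model

We observe $n$ independent copies of $(x,y_1,\dots,y_K)$, where $K\ge2$ and $y_k\in\mathbb R^{p_k}$. The covariate $x\in\mathbb R^q$ has a finite nonsingular second moment matrix, and $q=0$ is allowed. The model with ranks $H_0,\dots,H_K$ is
$$
y_k=V_{0,k}(B_0^Tx+f_0)+V_k(B_k^Tx+f_k)+e_k,\qquad k=1,\dots,K. \tag{1}
$$
Here $f_k\sim N(0,I_{H_k})$ and $e_k\sim N(0,\sigma_k^2I)$ are independent of each other and of $x$. This is linear SIFA with the factor variances absorbed into the loadings.

Stack the $V_{0,k}$ into $V_0$, and put
$$
V=(V_0,\operatorname{blkdiag}(V_1,\dots,V_K)),\quad B=(B_0,\dots,B_K),\quad \theta=(V,B,\sigma^2).
$$
The data come from (1) with ranks $r_0,\dots,r_K$ and parameter $(V^*,B^*,\sigma^{*2})$. We assume the following.

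* **Condition A.** For each $k\geq 1$, the matrix $(V^*_{0,k},V^*_k)$ has full column rank, and $H_0+H_k<p_k$.

These are the general conditions of Li and Jung, with the dimension bound applied to the fitted ranks. Nothing is assumed about $B^*$.

The prior is proper and has a continuous positive density $\pi$. We require $\pi(\theta)\le Ce^{-c|B|}$, locally uniformly in $(V,\sigma^2)$, where $|\cdot|$ is the Frobenius norm. Independent normal and inverse gamma priors qualify.

Except in Section 2.4, the model is overfitted: $h_k=H_k-r_k\ge0$ for $k=0,\dots,K$. Put $H=\sum_{k\ge0}H_k$, $r=\sum_{k\ge0}r_k$ and $p_0=p$. Define
$$
D=K+qr+\sum_{k=0}^K\Big\{p_kr_k-\frac{r_k(r_k-1)}2\Big\},\qquad
s=\sum_{k=0}^Kh_k(p_k-r_k+q). \tag{2}
$$
The number $D$ is the dimension of the model with the true ranks.

### 2.2 Marginal Likelihood

We treat two regimes. The first includes every model without covariates.

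* **C1 (few covariates).** $q\le\max(p_k-H,0)$ for every $k\geq1$.
* **C2 (large views, any $q$).** $\sum_{l\ne k}(p_l-H_0-H_l)>H^2/4+2H$ for every $k\geq1$.

Sums over $l\ne k$ run over the views. For $k\ge1$ put
$$
P_0=p-r,\qquad P_k=p_k-r_k,\qquad \delta_k=r_k-\sum_{l\ne k}r_l,\qquad g_k=H_0+r_k-(p-p_k).
$$

Each regime has a finite set of integer *states* and a function $\Phi$ on it. Under C1, a state is $j=(j_1,\dots,j_K)$ with $0\le j_k\le r_k$ and $\sum j_k\le h_0$, and
$$
\Phi(j)=\sum_{k=1}^Kj_k(g_k-j_k). \tag{3}
$$
Under C2, a state is $(u_0,\dots,u_K,j_1,\dots,j_K)$ with $0\le u_k\le h_k$, $0\le j_k\le r_k$ and $\sum j_k\le u_0$, and
$$
\Phi(u,j)=\sum_{k=0}^Ku_k(q-P_k+h_k-u_k)+\sum_{k=1}^Kj_k(u_0+\delta_k-j_k). \tag{4}
$$
Informally, $j_k$ counts the individual factors of view $k$ that leak into the joint part. The number $u_k$ counts the spare factors whose covariate coefficients stay away from zero.

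Order the states coordinatewise. Let $\Phi^*=\max\Phi$, and let $m$ be the largest number of states in a chain of maximizers. Write $L_n$ for the likelihood divided by its value at the truth.

**Theorem 2.1.** *Assume Condition A and either C1 or C2. Then*
$$
\log\int L_n(\theta)\pi(\theta)\,d\theta=-\lambda\log n+(m-1)\log\log n+O_P(1),\qquad
\lambda=\frac D2+\frac{s-\Phi^*}4 .
$$

### 2.3 Identifiability Under the Posterior

The random joint and individual structures have covariances $\Gamma_k=V_kV_k^T$, $k=0,\dots,K$. We measure the error of a decomposition by
$$
\ell(\theta)=\sum_{k=0}^K|\Gamma_k-\Gamma_k^*|.
$$
Let $\Pi_n$ be the posterior. We call it *consistent* if $\Pi_n(\ell>t)\to0$ for every $t>0$. We call it *root-$n$ consistent* if $\Pi_n(\ell>M_n/\sqrt n)\to0$ whenever $M_n\to\infty$. All limits are in probability.

Let $m_0$ be the largest number of states in a chain of maximizers that all have $j=0$. Define $m_1$ in the same way with $j\ne0$. Either number is zero if there is no such maximizer.

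**Theorem 2.2.** *Assume Condition A and either C1 or C2. The posterior is consistent if and only if $m_1<m$. Moreover:*

1. *If $m_1=0$, it is root-$n$ consistent.*
2. *If $m_0<m$, then $\Pi_n(\ell\le M/\sqrt n)\to0$ for every $M$.*
3. *If $m_0=0$, then $\Pi_n(\ell\le t_n)\to0$ whenever $t_n\to0$. The same holds with $\ell$ replaced by the $(r_0+1)$th eigenvalue of $\Gamma_0$.*

In the last case, the posterior keeps a spurious joint factor of nonvanishing strength. The criterion has the following explicit forms.

**Corollary 2.3.** *Assume Conditions A and C1, and $h_0\ge1$. Let $g=\max_kg_k$. Then $\Phi^*=\max_{0\le j\le h_0}j(g-j)$. The multiplicity $m$ is $2$ if $g$ is odd and $1\le g<2h_0$, and is $1$ otherwise. The posterior is root-$n$ consistent if $g\le0$, consistent at a slower rate if $g=1$, and inconsistent if $g\ge2$.*

**Corollary 2.4.** *Assume Conditions A and C2, and $h_0\ge1$. Let $\delta=\max_k\delta_k$.*

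1. *If $q\le p-r-h_0-\max(\delta,0)$, or if $h_0+\delta\le0$, the posterior is root-$n$ consistent.*
2. *If $q\ge p-r+h_0$, and some view has $r_k\ge1$ and $h_0+\delta_k\ge2$, then $m_0=0$ and the posterior is inconsistent.*

*Remark (heuristic).* A spare joint factor enters the covariance quadratically, so its loadings may be as large as $n^{-1/4}$. If it mixes with an individual factor of view $k$, its loadings in the other views must shrink to $n^{-1/2}$. This loss of prior volume protects the true decomposition, unless the other views are too small. With many covariates, the posterior prefers large covariate coefficients on the spare factor. The mean structure then already forces the relevant loadings down to $n^{-1/2}$, and the protection disappears.

### 2.4 Rank Selection

Theorem 2.1 supplies learning coefficients of the kind used by the singular BIC of Drton and Plummer (2017). Comparing marginal likelihoods remains valid even when a single overfitted posterior fails.

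**Proposition 2.5.** *Consider finitely many rank vectors, overfitted or not, that satisfy Condition A and include the true one. With probability tending to one, the true ranks have the largest marginal likelihood. Neither C1 nor C2 is needed.*

### 2.5 Partially Joint Structure

Let $\mathcal S$ be any family of nonempty sets of views. Give each $S\in\mathcal S$ its own $H_S$ factors. Their loadings $V_S$ are supported on the $p_S=\sum_{k\in S}p_k$ variables of those views. The true ranks $r_S\le H_S$ may be zero. Define $H,r,D,s$ and $\ell$ as before, summing over $S$ in place of $k=0,\dots,K$.

**Theorem 2.6.** *Suppose that in each view $k$, the true loading vectors of the factors with $S\ni k$ are linearly independent. Suppose also that $p_k>H(2KH+2q+1)$ for all $k$. Then the expansion in Theorem 2.1 holds with $\lambda=D/2+s/4$ and $m=1$, and the posterior is root-$n$ consistent.*

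In this setting, take one posterior draw and count the eigenvalues of each $\Gamma_S$ that exceed $n^{-1/4}$. By Weyl's inequality, these counts equal all the $r_S$ with probability tending to one.

## 3 Examples

These examples evaluate the formulas. They describe limits as $n\to\infty$.

**Balanced views.** The simulations of Li and Jung use $p_1=p_2=200$, $q=10$ and true ranks $(2,3,3)$. For fitted ranks $(3,4,4)$, we get $D=2075$, $s=822$ and $\Phi^*=0$. The posterior is root-$n$ consistent. The spare factors cost $205.5\log n$ in log marginal likelihood, whereas BIC charges $411\log n$.

**Many covariates.** Keep these views and true ranks, fit ranks $(4,4,4)$, and let $q$ vary. Condition C2 holds. Put $\gamma=q-390$. For $u_0=0,1,2$, the part of (4) involving $(u_0,j)$ has maximum $0$, $\gamma-1$ and $2\gamma-2$, respectively. The last value requires $j=(1,1)$. The posterior is therefore root-$n$ consistent for $q\le390$ and inconsistent for $q\ge392$. At $q=391$ we have $m=4$ and $m_0=m_1=2$, so it is consistent at a slower rate.

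**Unbalanced views.** Take $p_1=500$, $p_2=12$, $q=0$ and true ranks $(2,10,2)$, and fit the individual ranks correctly. Then $g=H_0-2$. One spare joint factor slows the convergence, and two make the posterior inconsistent.

## 4 Discussion

Li and Jung single out the representation of smallest joint rank by imposing constraints. In the regimes above, the posterior can find that representation without them, and Theorem 2.2 says exactly when it does. The failures concern the split between joint and individual variation. The distribution of the data is still estimated consistently.

Several cases remain open. We do not compute $\lambda$ when both C1 and C2 fail, and the size condition in Theorem 2.6 is only sufficient. The results do not cover growing dimensions, nonparametric covariate effects, variable-specific noise variances, or shrinkage priors with atoms or unbounded densities.

---

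# Supplementary Materials

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the dimensions, the truth and the prior. When a set is defined by such relations, the stated order of its volume holds for every choice of the constants. We write $\asymp_P$ when a ratio and its reciprocal are bounded in probability. Throughout, $\eta\in\{0,\frac12,-\frac12\}$.

## A Preliminaries

This section applies to any family $\mathcal S$.

### A.1 Coordinates

Call the columns of $V$ *slots*. The rows of view $k$ lie in the coordinate subspace $E_k\subset\mathbb R^H$ of slots available to that view. Put
$$
d(\theta)=|VV^T-V^*V^{*T}|+|VB^T-V^*B^{*T}|+|\sigma^2-\sigma^{*2}|.
$$
Since $\dim E_k<p_k$, the smallest eigenvalue of the covariance of view $k$ given $x$ is $\sigma_k^2$. Hence $d$ is comparable to the Euclidean error in the regression matrix and the covariance matrix of the data.

Apply a fixed invertible transformation to the rows of $V$ in each view. This changes $d$, $\ell$ and volumes by bounded factors. By the rank assumption, we may arrange that each view has one *signal row* for each true factor acting on it, and that this row of $V^*$ is the unit vector of that factor. The other rows are *null rows*, where $V^*$ vanishes.

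If $d\le\epsilon$, the Gram matrix shows that null rows of $V$ are $O(\sqrt\epsilon)$. It also shows that two signal rows of the same factor differ by $O(\sqrt\epsilon)$.

Our task is to estimate
$$
\mathcal V_\eta(\epsilon)=\int_{d\le\epsilon}(1+\ell/\epsilon)^{\eta/2}\,\pi(\theta)\,d\theta .
$$
We may replace $\pi$ by Lebesgue measure and restrict $B$ to a large ball. For lower bounds this is clear.

For upper bounds, let $\bar A$ contain one signal row of $V$ for each true factor. Then $V\bar A^T=V^*+O(\epsilon)$, so the bounded matrix $B^\sharp=B^*\bar A$ fits the mean up to $O(\epsilon)$. For $M\geq1$, the map $B\mapsto B^\sharp+(B-B^\sharp)/M$ takes $\{d\le\epsilon,\ |B|\le M\}$ into $\{d\lesssim\epsilon,\ |B|\lesssim1\}$. It leaves $\ell$ unchanged. The resulting volume factor $M^{qH}$ is summable against the prior tail.

### A.2 From Volumes to Posteriors

**Lemma A.1.** *For a small fixed $d_0$, we have $\sup_{d>d_0}L_n=O_P(e^{-cn})$. If $\mathcal V_\eta(\epsilon)\asymp\epsilon^a\log^b(1/\epsilon)$, then*
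$$
\int_{d\le d_0}(1+\sqrt n\,\ell)^{\eta/2}L_n\,\pi\,d\theta\asymp_Pn^{-a/2}\log^bn .
$$
*The implication also holds for upper bounds alone.*

*Proof.* The model lies inside the unrestricted Gaussian regression model, which is regular. Taylor expansion in that model gives, with probability tending to one and uniformly near the truth,
$$
-\xi_n\sqrt n\,d-Cnd^2\le\log L_n\le\xi_n\sqrt n\,d-cnd^2,\qquad\xi_n=O_P(1).
$$
The unrestricted log likelihood is concave in its natural parameters. Its bound on a small sphere around the truth therefore extends outside the sphere, which proves the first claim.

For the lower bound, integrate over $d\le n^{-1/2}$. For the upper bound, use $L_n\le O_P(1)e^{-cnd^2/2}$ and sum over the shells $\sqrt n\,d\asymp2^i$. ∎

### A.3 The Correct Decompositions

Pad the true parameter with zero columns. Let $\mathcal M$ be its orbit under orthogonal transformations within each type of slot, applied to both $V$ and $B$. This is a compact manifold.

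We use an elementary fact. Suppose a smooth map $F$ equals $F_0$ on a compact manifold of codimension $c$, and its differential has constant rank $\rho$ there. Then
$$
\operatorname{vol}\{\operatorname{dist}\lesssim t,\ |F-F_0|\lesssim t^2\}\asymp t^{c+\rho}. \tag{S.1}
$$
Indeed, in normal coordinates $F-F_0$ equals its linear part up to $O(t^2)$.

**Lemma A.2.** *The set $\{d\lesssim\epsilon,\ \operatorname{dist}(\theta,\mathcal M)\lesssim\sqrt\epsilon\}$ has volume of order $\epsilon^{D+s/2}$. If $V$ is bounded and lies within $t$ of a loading matrix from $\mathcal M$, then $\ell\lesssim d+t^2$.*

*Proof.* Differentiate $F=(VV^T,VB^T,\sigma^2)$ at the padded truth. The padded columns contribute nothing.

The matrix $V^*$ has full column rank. So a perturbation $\dot V$ of $V^*$ with $\dot VV^{*T}+V^*\dot V^T=0$ equals $V^*\Omega$ for a skew matrix $\Omega$. The zero pattern forces $\Omega_{ij}=0$ whenever factor $i$ acts on a view on which factor $j$ does not. By skew symmetry, $\Omega$ rotates only factors of the same type.

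It follows that the differential has rank $D$. The orbit has dimension $\sum_S\{r_Sh_S+r_S(r_S-1)/2\}$, and hence codimension $D+s$. Now apply (S.1).

The same calculation shows that the differential of each $\Gamma_S$ vanishes on the kernel of the differential of $VV^T$. Taylor expansion gives the second claim. ∎

## B A Normal Form

We return to the overfitted model (1), assuming only Condition A. Let $J_k$ and $A_k$ be the signal rows of view $k$ for the joint and the individual factors.

Let $Q$ be the orthogonal projection onto $\mathcal W=\operatorname{col}(V^*)^\perp$, which has dimension $P_0$. Let $\mathcal R_k\subset\mathbb R^p$ be the coordinate space of the joint and null rows of view $k$. Since $K\ge2$, both $\mathcal R_k$ and $\mathcal W_k=Q\mathcal R_k$ have dimension $P_k$. Let $Q_k$ project onto $\mathcal W\ominus\mathcal W_k$.

Consider the following variables:

* $N_0$, with $h_0$ columns in $\mathcal W$;
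* $N_k$, with $h_k$ columns in $\mathcal R_k$, for $k\geq1$;
* $C=(C_1,\dots,C_K)$, where $C_k$ is $r_k\times h_0$;
* $Z$, of size $q\times(H-r)$.

Put $N=(N_0,QN_1,\dots,QN_K)$. Let $I_\eta(R)$ be the integral of $(1+|C|)^\eta$ over the set
$$
\begin{gathered}
|N_0|,\dots,|N_K|\le1,\qquad |C|,|Z|\le R,\\
|C_kC_l^T|\le1\ \ (k\ne l),\qquad|Q_kN_0C_k^T|\le1,\qquad|NZ^T|\le1 .
\end{gathered}\tag{S.2}
$$
These constraints are homogeneous. Changing their constants therefore changes $I_\eta$ by a bounded factor.

**Lemma B.1.** $\ \mathcal V_\eta(\epsilon)\asymp\epsilon^{D+s/2}I_\eta(\epsilon^{-1/2})$.

*Proof.*

**Removing the leakage.** Let $d\le\epsilon$, so that $A_kA_k^T=I+O(\epsilon)$. Since $H_k\ge r_k$, the row space of $A_k$ has an orthonormal basis
$$
(\sin\phi_i)a_i+(\cos\phi_i)b_i,\qquad0\le\phi_i\le\pi/2 .
$$
The $b_i$ are orthonormal vectors in the slots of type $k$. The $a_i$ with $\phi_i>0$ are orthonormal vectors in the joint slots. Rotating these planes gives
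$$
A_k=A_k'e^{\Omega_k},\qquad\Omega_k=A_k'^T\Theta_k-\Theta_k^TA_k' .
$$
Here $A'_k$ is supported on the slots of type $k$, and the $r_k\times H$ matrix $\Theta_k$ is supported on the joint slots. Since $\sin\phi_i\asymp\phi_i$, the joint part of $A_k$ is $\Theta_k$ multiplied on the left by a bounded matrix with bounded inverse.

Write $V_{(k)}$ for the rows of view $k$, and put $\Omega=\sum_k\Omega_k$. Define $\theta'$ by
$$
V_{(k)}=V'_{(k)}e^{\Omega_k},\qquad B=B'e^{\Omega}.
$$
The map $(\theta',\Theta)\mapsto\theta$ is smooth between spaces of equal dimension. Its Jacobian is bounded on bounded sets, which suffices for upper bounds. Near $\mathcal M\times\{0\}$ it is a diffeomorphism, because the joint part of $A_k$ equals $\Theta_k$ to first order. This suffices for lower bounds.

We claim that $d(\theta)\lesssim\epsilon$ is equivalent to
$$
d(\theta')\lesssim\epsilon,\qquad\Theta_l\Theta_k^T=O(\epsilon),\qquad V'_{(l)}\Theta_k^T=O(\epsilon)\quad(l\ne k). \tag{S.3}
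$$
If $d(\theta)\lesssim\epsilon$, then $V_{(l)}A_k^T=O(\epsilon)$. Only joint slots contribute to this product, so $V_{(l)}\Theta_k^T=O(\epsilon)$. Taking the rows $A_l$ gives $\Theta_l\Theta_k^T=O(\epsilon)$. Hence $\Omega_l\Theta_k^T=O(\epsilon)$, and the last relation in (S.3) follows.

The last two relations in (S.3) imply $\Omega_l\Omega_k=O(\epsilon)$ and $V'_{(l)}\Omega_k=O(\epsilon)$ for $l\ne k$. Expanding the exponential gives $V=V'e^\Omega+O(\epsilon)$. Since $e^\Omega$ is orthogonal, $d(\theta)=d(\theta')+O(\epsilon)$. This proves both directions.

**Integrating the regular coordinates.** The part of $J_1'$ outside the joint slots is $O(\sqrt\epsilon)$, by comparison with $J_2'$. Rotate within each type of slot so that the joint part of $J_1'$ is $(T_0,0)$ and the type $k$ part of $A_k'$ is $(T_k,0)$. Take each $T_k$ lower triangular with positive diagonal. Then $T_k=I+O(\epsilon)$, so these QR factorizations have Jacobians of order one.

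Call the first $r_k$ slots of each type occupied, and the others spare. Split the matrices accordingly:
$$
V'=(V_o,U),\qquad B'=(B_o,Z),\qquad\Theta_k=(\Theta_{k,o},C_k).
$$
The covariance condition in $d(\theta')\lesssim\epsilon$ is equivalent to
$$
U=O(\sqrt\epsilon),\qquad V_o=V^*+O(\epsilon).
$$
Sufficiency is clear. For necessity, Section A.1 gives the bound on $U$, and hence $V_oV_o^T=V^*V^{*T}+O(\epsilon)$. The square submatrix of $V_o$ on the rows $J_1',A_1',\dots,A_K'$ is $I+O(\epsilon)$, because $J_1'A_1'^T=O(\epsilon)$. The bound on $V_o$ follows.

The spare joint columns $U_0$ vanish on the rows $J_1,A_1,\dots,A_K$ and are otherwise free. They therefore range over a complement of $\operatorname{col}(V^*)$, and $N_0=QU_0$ is a linear change of variables. The spare columns of type $k$ form $N_k$.

The mean condition becomes
$$
V^*(B_o-B^*)^T+UZ^T=O(\epsilon).
$$
It is solvable exactly when $NZ^T=O(\epsilon)$. It then confines $B_o$ to a ball of radius of order $\epsilon$.

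The last condition in (S.3) says that the columns of $V_0^*\Theta_{k,o}^T+U_0C_k^T$ lie within $O(\epsilon)$ of $\mathcal R_k$. It is solvable exactly when $Q_kN_0C_k^T=O(\epsilon)$. It then confines $\Theta_{k,o}$ to a ball of radius of order $\epsilon$, whose center is $O(\sqrt\epsilon)$. The middle condition in (S.3) thus becomes $C_lC_k^T=O(\epsilon)$.

Together, $V_o$, $B_o$, the $\Theta_{k,o}$ and $\sigma^2$ have $D$ free coordinates, and contribute $\epsilon^D$. The variables $N_0,\dots,N_K,C,Z$ have $s$ coordinates. Dividing them by $\sqrt\epsilon$ gives (S.2) and the factor $\epsilon^{s/2}$.

**The weight.** Lemma A.2 gives $\ell\lesssim\epsilon+|\Theta|^2$. For $l\ne k$, consider the principal submatrix of $\Gamma_0$ on the rows $J_l,A_k$. Up to $O(\epsilon)$ it is block diagonal, with one block $I_{r_0}$ and one block of norm comparable to $|\Theta_k|^2$. By interlacing and Weyl's inequality,
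$$
\epsilon+\ell\asymp\epsilon+\operatorname{eig}_{r_0+1}(\Gamma_0)\asymp\epsilon+|\Theta|^2 . \tag{S.4}
$$
After rescaling, $(1+\ell/\epsilon)^{1/2}\asymp1+|C|$. ∎

## C The Volume of Nearly Orthogonal Matrices

Let $2^T\ge L_1\ge\dots\ge L_{h_0}\ge1$ be powers of two. Let $\mathcal B\subset\mathbb R^{h_0}$ be the centered box with half-widths $L_i$, and put $u(t)=\#\{i:L_i\ge2^t\}$. Let $\mathcal C$ be the set of $C$ whose rows lie in $\mathcal B$ and which satisfy $|C_kC_l^T|\le1$ for $k\ne l$.

A *path* is a sequence of integer vectors $j(1)\ge\dots\ge j(T)$ with $0\le j_k(t)\le r_k$ and $\sum_kj_k(t)\le u(t)$. Equivalently, it is a list of powers of two $\rho_1\ge\rho_2\ge\dots\geq2$ with $\rho_i\le L_i$, each carrying a color $k_i$. The correspondence is $j_k(t)=\#\{i:k_i=k,\ \rho_i\ge2^t\}$. Put
$$
w(j)=\prod_{t=1}^T2^{\sum_kj_k(t)\{u(t)+\delta_k-j_k(t)\}} .
$$

**Lemma C.1.** *The set $\mathcal C$ is covered by sets indexed by paths, of volumes $\lesssim w(j)$. It also contains sets indexed by paths, with bounded overlap and volumes $\gtrsim w(j)$. For each $C$ in either set of a path, there are orthonormal vectors $e_i$ such that, as quadratic forms,*
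$$
I+C_k^TC_k\asymp I+\sum_{i:k_i=k}\rho_i^2e_ie_i^T\qquad(k=1,\dots,K). \tag{S.5}
$$

*Proof.*

**Covering.** Give the rows of $C_k$ color $k$, and apply Gram–Schmidt with pivoting to all rows. At step $i$, choose the row $c_i$ with the longest component orthogonal to $e_1,\dots,e_{i-1}$. Write this component as $\alpha_ie_i$, and let $k_i$ be the color of $c_i$.

Every remaining row $c$ has $|c\cdot e_i|\le\alpha_i$. By induction, $\alpha_ie_i$ lies in a fixed multiple of $\mathcal B$. A fixed multiple of $\mathcal B$ then contains an $i$-dimensional ball of radius $\alpha_i$, so $\alpha_i\lesssim L_i$.

Let $\rho_i\asymp\alpha_i$ be the largest power of two not exceeding $\min(\alpha_i,L_i)$. Stop before the first step at which this minimum is below $2$, or when rows or dimensions run out. All final residuals are then $O(1)$.

A row $c$ remaining after step $i$ satisfies
$$
|c\cdot e_i|\lesssim\begin{cases}\rho_i&\text{if its color is }k_i,\\ \rho_i^{-1}&\text{otherwise.}\end{cases}\tag{S.6}
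$$
To prove the second bound, expand
$$
c\cdot c_i=\alpha_i(c\cdot e_i)+\sum_{l<i}(c\cdot e_l)(c_i\cdot e_l).
$$
The left side is bounded. For each $l<i$, one of the two rows has a color other than $k_l$, so each summand is bounded by induction. This proves (S.6).

Thus each row of color $k$ is a bounded combination of the $\rho_ie_i$ of that color, plus a bounded vector. The pivot rows form a triangular system, so the converse also holds. This gives (S.5).

Let $\mathcal B_i$ be the box with half-widths $\min(L_l,\rho_i)$, $l=1,\dots,h_0$. Let $\mathcal D_i$ be its central section orthogonal to $e_1,\dots,e_{i-1}$. The vector $\alpha_ie_i$ lies in a fixed multiple of $\mathcal D_i$, and
$$
\operatorname{vol}\mathcal D_i\asymp\rho_i^{1-i}\operatorname{vol}\mathcal B_i
\asymp\prod_{t:\,2^t\le\rho_i}2^{u(t)-i+1}. \tag{S.7}
$$
The upper bound follows from convexity, since $\rho_ie_l$ lies in a fixed multiple of $\mathcal B_i$ for $l<i$. The lower bound holds because the central section is the largest parallel section and $\mathcal B_i$ has diameter $O(\rho_i)$.

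Fix the pivot rows and the $\rho_i$. Apply Fubini's theorem row by row, with the pivots first. Step $i$ contributes the factor (S.7), and one factor from (S.6) for each remaining row.

Suppose $c_i$ is the $v$th pivot of color $k$. At each level $t$ with $2^t\le\rho_i$, its total exponent is
$$
\{u(t)-i+1\}+(r_k-v)-\Big\{\sum_{l\ne k}r_l-(i-v)\Big\}=u(t)+\delta_k+1-2v .
$$
Summing over $v\le j_k(t)$ gives the exponent in $w(j)$. Each path corresponds to boundedly many choices of pivots.

**Inner sets.** Given a path, designate distinct rows of colors $k_i$ as pivots. Fix a small constant $c_0$. Choose the residual of pivot $i$ in $c_0\mathcal D_i$, with length comparable to $c_0\rho_i$, and let $e_i$ be its direction.

This allows a fixed fraction of $c_0\mathcal D_i$. Indeed, $\rho_i\le L_i$ ensures that the symmetric convex set $\mathcal D_i$ contains a vector of length $\rho_i$.

Choose the other coordinates within $c_0$ times the bounds in (S.6), and the final residuals within the ball of radius $c_0$. For small $c_0$, the resulting matrices lie in $\mathcal C$. The same count gives volume $\gtrsim w(j)$, and (S.5) holds as before. By (S.5), the matrix $C$ determines the scales of each color up to bounded factors. The overlap is therefore bounded. ∎

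## D Proofs of the Results in Sections 2.2–2.4

Put $\Phi_\eta=\Phi+\eta\,1\{j\ne0\}$.

**Proposition D.1.** *Assume Condition A and either C1 or C2. For $R=2^T$,*
$$
I_\eta(R)\asymp\sum_{z(1)\ge\dots\ge z(T)}2^{\sum_t\Phi_\eta(z(t))}, \tag{S.8}
$$
*where the sum runs over nonincreasing sequences of states.*

By (S.5), we have $1+|C|\asymp2^{\#\{t:\,j(t)\ne0\}}$. This accounts for the term $\eta$ in both proofs below.

### D.1 Proof Under C1

Apply Lemma C.1 with all $L_i=R$, so that $u(t)=h_0$. Given $C$, complete the $e_i$ to an orthonormal basis. By (S.5), the constraints on $N_0$ that involve $C$ are equivalent, up to constants, to
$$
|Q_{k_i}N_0e_i|\lesssim\rho_i^{-1}\quad\text{for each pivot }i .
$$
In this basis, the columns of $N$ therefore range over a product set of volume comparable to $\prod_i\rho_i^{-(P_0-P_{k_i})}$. Since $h_0+\delta_k-(P_0-P_k)=g_k$, multiplying by $w(j)$ gives the exponent (3).

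It remains to show that $Z$ contributes a factor of order one. This is trivial if $q=0$. For the lower bound, take $|Z|$ small.

For the upper bound, the admissible $Z$ have volume $\lesssim\det(N^TN)^{-q/2}$. The square root of the determinant is the product of the distances from each column to the span of its predecessors. Each column ranges over a ball of radius of order one in some $\mathcal W_k$, times a set in the orthogonal complement.

There are at most $H-r-1$ predecessors. So $\mathcal W_k$ contains a subspace orthogonal to all of them, of dimension at least $p_k-H+1>q$. The distance is at least the length of the projection onto this subspace. Its $(-q)$th power thus has a uniformly bounded average. Integrating the columns in reverse order completes the proof. ∎

### D.2 Proof Under C2

Write $N_k=O_kG_k^{1/2}$ for $k=0,\dots,K$. Under Lebesgue measure, the orthonormal frames $O_k$ are uniform, and are independent of each other and of the $G_k$. Put
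$$
O=(O_0,QO_1,\dots,QO_K),\qquad\Delta=\det(I+R^2N^TN),\qquad\Delta_k=\det(I+R^2G_k).
$$
The admissible $Z$ have volume comparable to $R^{q(H-r)}\Delta^{-q/2}$.

Let $F(G_0)$ be the integral of $(1+|C|)^\eta$ subject to $|C|\le R$, $|C_kC_l^T|\le1$ for $k\neq l$, and $|N_0C_k^T|\le1$. We first prove
$$
I_\eta(R)\asymp\int_{|N_0|,\dots,|N_K|\le1}F(G_0)\prod_{k=0}^KR^{qh_k}\Delta_k^{-q/2}\,dN_k. \tag{S.9}
$$
The lower bound follows from $\Delta\lesssim\prod_k\Delta_k$ and $|Q_kN_0C_k^T|\le|N_0C_k^T|$.

**Separating the frames.** Put
$$
a=\max_{k\ge1}(P_k+h_k),\qquad b=\min(q,a),\qquad c=1+h_0\sum_{k\ge1}r_k .
$$
Since $c\le1+\lfloor H^2/4\rfloor$, Condition C2 gives
$$
a\le\sum_{k\ge1}(P_k-h_k-r_0),\qquad a+c+h_0\le p-H. \tag{S.10}
$$

Let $\alpha\le1$ be the smallest singular value among the matrices $Q_kO_0$, with $\alpha=1$ if $h_0=0$. If $C$ satisfies (S.2), then $\alpha C$ satisfies the constraints defining $F$. The integral over $C$ is therefore at most $\alpha^{-c}F(G_0)$.

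Let $G=\operatorname{blkdiag}(G_0,\dots,G_K)$. Since $O$ is bounded,
$$
\Delta=\det(O^TO)\det\{(O^TO)^{-1}+R^2G\}\gtrsim\det(O^TO)\prod_k\Delta_k .
$$
Also $\Delta\ge\Delta_0$. Combining these bounds gives
$$
\Delta^{-q/2}\lesssim\det(O^TO)^{-a/2}\,\Delta_0^{-q/2}\prod_{k\ge1}\Delta_k^{-b/2}.
$$

If $b<q$, both exponents are at least $P_k+h_k$. For any such exponent $v$, the function $\det(I+X^TX)^{-v/2}$ is integrable over $P_k\times h_k$ matrices, being a multiple of a matrix $t$ density. Hence the integrals of $\Delta_k^{-b/2}$ and $\Delta_k^{-q/2}$ are both comparable to $R^{-P_kh_k}$.

Thus (S.9) follows once we show that
$$
\mathbb E\{\det(O^TO)^{-a/2}\alpha^{-c}\}<\infty. \tag{S.11}
$$

**Proof of (S.11).** Let $Y$ be a uniform orthonormal $h$-frame. Let $\Lambda_1,\Lambda_2$ project onto mutually orthogonal subspaces of dimensions $n_1,n_2$. Then
$$
\mathbb E\prod_{i=1}^2\det(Y^T\Lambda_iY)^{-a_i/2}<\infty\qquad\text{if }0\le a_i\le n_i-h. \tag{S.12}
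$$
For a Gaussian matrix, this follows from independence and the Bartlett decomposition. Polar decomposition transfers it to $Y$. The same holds with a single projection.

Let $O_*=(O_1,\dots,O_K)$, and let $\Lambda$ project onto $\mathcal W\ominus\operatorname{col}(QO_*)$. Then
$$
\det(O^TO)=\det(O_*^TQO_*)\det(O_0^T\Lambda O_0).
$$

On $\bigoplus_k\mathcal R_k$, the projection $Q$ equals $I-V_0^*V_0^{*T}/K$. Sylvester's determinant identity gives
$$
\det(O_*^TQO_*)=\det\Big(\frac1K\sum_kM_k\Big),\qquad M_k=V_{0,k}^{*T}(I-O_kO_k^T)V^*_{0,k}.
$$
Up to a constant, this is at least any weighted geometric mean of the $\det M_k$.

The $M_k$ are independent. Each is distributed as the Gram matrix of a uniform $r_0$-frame projected onto $P_k-h_k$ dimensions. By (S.12) and the first inequality in (S.10), $\det(O_*^TQO_*)^{-a/2}$ is integrable.

Now condition on $O_*$ and fix $k$. The projection $\Lambda$ has rank $p-H+h_0$. Its range meets the range of $Q_k$ in at least $p-H+h_0-P_k\ge c+h_0$ dimensions. Let $\Lambda_1$ project onto $c+h_0$ of them. Put $\Lambda_2=\Lambda-\Lambda_1$, which has rank at least $a+h_0$ by (S.10). Then
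$$
\sigma_{\min}(Q_kO_0)^2\ge\det(O_0^T\Lambda_1O_0),\qquad
\det(O_0^T\Lambda O_0)\ge\det(O_0^T\Lambda_2O_0).
$$
Apply (S.12) with exponents $c$ and $a$. The bound does not depend on $O_*$. Summing over $k$ proves (S.11), and hence (S.9).

**Evaluating (S.9).** Let $\tau_1\le\dots\le\tau_{h_k}$ be the singular values of $N_k$. Their density is proportional to
$$
\prod_i\tau_i^{P_k-h_k}\prod_{i<l}(\tau_l^2-\tau_i^2).
$$
A dyadic cell of singular values therefore has measure comparable to $\prod_i\tau_i^{P_k-h_k+2i-1}$.

Let $L_i$ be $\min(R,1/\tau_i)$, rounded to a power of two. Then $R^{qh_k}\Delta_k^{-q/2}\asymp\prod_iL_i^q$. Cells with $\tau_i<1/R$ sum geometrically, because $P_k\ge h_k$.

Put $u_k(t)=\#\{i:L_i\ge2^t\}$. Level $t$ receives the exponent
$$
\sum_{i\le u_k(t)}(q-P_k+h_k+1-2i)=u_k(t)\{q-P_k+h_k-u_k(t)\}.
$$
In an eigenbasis of $G_0$, the domain of $F(G_0)$ is comparable to the set $\mathcal C$ of Lemma C.1, with $u(t)=u_0(t)$. That lemma supplies the second sum in (4), and (S.8) follows. ∎

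### D.3 Proof of Theorems 2.1 and 2.2

Group the sequences in (S.8) by the chain of distinct states they visit. There are finitely many chains. Relative to the maximum, time spent at a nonmaximizing state carries a geometrically decreasing weight. Distributing the remaining time among $v$ maximizing states gives a factor of order $T^{v-1}$.

Let $m(\eta)$ be the largest size of a chain of maximizers of $\Phi_\eta$. Together with Lemma B.1, the preceding count gives
$$
\mathcal V_\eta(\epsilon)\asymp\epsilon^{D+(s-\max\Phi_\eta)/2}\{\log(1/\epsilon)\}^{m(\eta)-1}.
$$
Taking $\eta=0$ in Lemma A.1 proves Theorem 2.1.

The posterior mass of $\{d>d_0\}$ is exponentially small. Let $\mathbb E_n$ denote posterior integration over $\{d\le d_0\}$, where $\ell$ is bounded. Lemma A.1 gives
$$
\mathbb E_n(1+\sqrt n\,\ell)^{\eta/2}\asymp_Pn^{(\max\Phi_\eta-\Phi^*)/4}(\log n)^{m(\eta)-m}.
$$
Since $\Phi$ is integer valued, we obtain four conclusions.

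* If $m_1=0$, then $\Phi_{1/2}$ has the same maximum and maximizers as $\Phi$. Hence $\mathbb E_n(1+\sqrt n\,\ell)^{1/4}=O_P(1)$. Markov's inequality gives part 1.
* If $m_1\ge1$, then $\max\Phi_{1/2}=\Phi^*+\frac12$ and $m(\frac12)=m_1$. Hence
$$
\mathbb E_n(n^{-1/2}+\ell)^{1/4}\asymp_P(\log n)^{m_1-m}.
$$
Since $\ell$ is bounded, consistency holds exactly when $m_1<m$.
* If $m_0=0$, then $\max\Phi_{-1/2}=\Phi^*-\frac12$ and $m(-\frac12)=m$. Hence $\mathbb E_n(n^{-1/2}+\ell)^{-1/4}=O_P(1)$. Markov's inequality and (S.4) give part 3, and also part 2 in this case.
* If $1\le m_0<m$, then $\mathbb E_n(1+\sqrt n\,\ell)^{-1/4}\asymp_P(\log n)^{m_0-m}\to0$. This completes part 2. ∎

### D.4 Proof of the Corollaries

Condition A gives $g_k+g_l<0$ for $k\ne l$, and $g_k<r_k$. So at most one view has $g_k\ge1$, and only that view can have $j_k>0$ at a maximizer of (3). Its constraint $j_k\le r_k$ is inactive. Maximizing $j(g-j)$ gives Corollary 2.3.

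For Corollary 2.4, put $\gamma=q-P_0+h_0$. The part of (4) involving $(u_0,j)$ is at most
$$
u_0\{\gamma+\max(\delta,0)\}-\sum_kj_k^2 .
$$
Under the first condition of part 1, this is negative whenever $j\ne0$, while $(u_0,j)=0$ gives zero. If $h_0+\delta\le0$, replacing a nonzero $j$ by zero strictly increases (4). In both cases $m_1=0$.

In part 2 we have $\gamma\ge2h_0$. So (4) is strictly increasing in $u_0$, and every maximizer has $u_0=h_0$. Taking $j_k=1$ then improves on $j=0$ by $h_0+\delta_k-1>0$. Hence $m_0=0$. ∎

### D.5 Proof of Proposition 2.5

For the true ranks, Lemma B.1 gives $\mathcal V_0(\epsilon)\asymp\epsilon^D$. For any other overfitted ranks, at least one of the $s$ coordinates in (S.2) is bounded. Hence $I_0(R)\lesssim R^{s-1}$ and $\mathcal V_0(\epsilon)\lesssim\epsilon^{D+1/2}$.

Now suppose that some fitted rank is too small. If $VV^T=V^*V^{*T}$ has no solution, then $d$ is bounded below by compactness, and the marginal likelihood is exponentially small.

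Otherwise, a cross-view block shows that $H_0\ge r_0$, so $H_k<r_k$ for some view $k$. At every point with $d=0$, we have $V=V^*\bar A$ and $\bar AB^T=B^{*T}$, where $\bar A$ has orthonormal rows. Perturbing $V^*,B^*,\sigma^{*2}$ and multiplying the first two perturbations by $\bar A$ respects the zero pattern. The image of the differential of $(VV^T,VB^T,\sigma^2)$ therefore contains the $D$-dimensional tangent space of the true model.

Since $H_k<r_k$, some row of $A_k$ has a nonzero joint part. Perturb a null row of another view in that direction. This changes an entry of $VV^T$ that vanishes throughout the true tangent space. The differential thus has rank at least $D+1$.

The implicit function theorem and compactness give $\mathcal V_0(\epsilon)\lesssim\epsilon^{D+1}$. Lemma A.1 completes the comparison. ∎

## E Proof of Theorem 2.6

Let $X$ collect the signal rows of $V$, and let $\mathcal M'$ be the projection of $\mathcal M$ onto $(X,B)$. Put $\tau=\operatorname{dist}((X,B),\mathcal M')$.

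Let $\mathcal A_k\subset E_k$ be the span of the signal rows of view $k$. Let $\kappa$ be the largest length of the projection of a row of $X$ or $B$ onto any of the spaces $E_k\ominus\mathcal A_k$. We first show that on $\{d\le\epsilon\}$,
$$
\tau\lesssim\sqrt\epsilon+\kappa. \tag{S.13}
$$

Take a signal row of a factor of type $S$. For $k\notin S$, its projection onto $\mathcal A_k$ is $O(\epsilon)$. Hence it is $O(\epsilon+\kappa)$ on slots of any type $S'\not\subset S$. Its copies in the views of $S$ agree up to $O(\sqrt\epsilon)$. Hence it is $O(\sqrt\epsilon)$ on slots of any type $S'\not\supset S$.

So $X$ is within $O(\sqrt\epsilon+\kappa)$ of the signal rows of a point of $\mathcal M$. Subtract that point's coefficient matrix from $B$. The mean condition bounds the projection of the difference onto each $\mathcal A_k$ by $O(\sqrt\epsilon+\kappa)$. The definition of $\kappa$ gives the same bound on $E_k\ominus\mathcal A_k$. The $E_k$ span $\mathbb R^H$, so (S.13) follows.

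Given $(X,B)$, a null row of view $k$ has length $O(\sqrt\epsilon)$, and its projection onto $\mathcal A_k$ is $O(\epsilon)$. These restrictions on all null rows, together with $|\sigma^2-\sigma^{*2}|\le\epsilon$, define a set whose volume is comparable to a power $v(\epsilon)$ of $\epsilon$. When $\tau\lesssim\sqrt\epsilon$, they imply all the other conditions on the null rows.

In general, each null row must also have inner product $O(\epsilon)$ with every row of $X$ and $B$. In the view attaining $\kappa$, this reduces the volume of each null row by a factor $\lesssim(1+\kappa/\sqrt\epsilon)^{-1}$. Each view has at least $\mu=\min_kp_k-H$ null rows. By (S.13), the conditional volume is
$$
\lesssim v(\epsilon)(1+\tau/\sqrt\epsilon)^{-\mu}.
$$

Next apply (S.1) to the map $(XX^T,XB^T)$ along the orbit $\mathcal M'$. The set where $\tau\le t$ and this map has error at most $t^2$ has volume comparable to $t^a$, for an integer
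$$
a\le2\dim(X,B)\le2H(KH+q)\le\mu-1 .
$$
For $t\ge\sqrt\epsilon$, this set contains every admissible $(X,B)$ with $\tau\le t$. Lemma A.2 gives $\ell\lesssim\epsilon+\tau^2$. Summing over $t=2^i\sqrt\epsilon$, we obtain
$$
\mathcal V_{1/2}(\epsilon)\lesssim v(\epsilon)\epsilon^{a/2}\sum_{i\ge0}2^{i(a-\mu+1/2)}\lesssim v(\epsilon)\epsilon^{a/2}.
$$

The last expression is the order of the volume of $\{d\lesssim\epsilon,\ \tau\lesssim\sqrt\epsilon\}$. By Lemma A.2, this order is $\epsilon^{D+s/2}$. The same set gives the lower bound, so
$$
\mathcal V_0(\epsilon)\asymp\mathcal V_{1/2}(\epsilon)\asymp\epsilon^{D+s/2}.
$$
Lemma A.1 now gives the marginal likelihood expansion and $\mathbb E_n(1+\sqrt n\,\ell)^{1/4}=O_P(1)$. Markov's inequality gives root-$n$ consistency. ∎
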